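\documentclass[compsoc,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BIS}{\textup{\#BIS}}
\newcommand{\sep}{\nleftrightarrow}

\begin{document}

\title{Unreliability Under Site Percolation:\\
A Single-Cut Bound and \#BIS-Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We estimate the probability that a graph on $n$ vertices becomes disconnected
when its vertices are deleted independently, with arbitrary probabilities. Say
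that a bipartition of the vertices \emph{fails} if both sides keep a vertex and
no surviving edge joins them. Our main theorem shows that disconnection is at
most $n^{C}$ times as likely as the failure of a single fixed bipartition,
where $C$ is a large absolute constant. This is the site analog of the
Lomonosov--Polesskii bound for edge failures. It follows that a $k$-connected
graph with survival probabilities at least $p$ is disconnected with probability
at most $n^{O(1)}(1-p^2)^k$, which for $p\ge1/n$ is optimal up to the
polynomial factor. It also follows that approximating the disconnection
probability is equivalent to approximately counting independent sets in
bipartite graphs (\#BIS). If the unreliable vertices share a fixed survival
probability and induce a subgraph of bounded degree, the problem has a fully
polynomial randomized approximation scheme below the hard-core uniqueness
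threshold and is \#BIS-hard above it.
\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{L}{et} $G=(V,E)$ be a graph on $n\ge2$ vertices in which each
vertex $z$ survives with probability $p_z$, independently of the others. This
is \emph{site percolation}, and the probability $U$ that the surviving subgraph
has at least two components is the \emph{vertex unreliability} of $G$. For any
positive edge weights, $U$ is the probability that the algebraic connectivity
of the surviving subgraph vanishes. Bahmani, Romberg, and Tetali \citep{BRT}
bounded it by matrix concentration, and pointed to network unreliability under
\emph{bond} percolation as a closely related problem.

For bond percolation the answer is classical. The probability of disconnection
is within a factor $n^2$ of the failure probability of the weakest cut
\citep{LP,Karger}, and it can be approximated in polynomial time
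\citep{Karger}. For vertex separators the first statement is false. Two large
cliques joined by a matching of $k$ edges have $2^k$ minimum separators. With
$p_z=1/2$, each of them is wiped out with probability $2^{-k}$, whereas $U$ is
about $(3/4)^k$.

In this example all the separators belong to one bipartition of the vertex set.
Our main result (Theorem~\ref{thm:main}) shows that this is general: in every
graph, and for all survival probabilities, one fixed bipartition accounts for
an $n^{-O(1)}$ fraction of $U$, however small $U$ may be. From this we obtain
the largest unreliability of a $k$-connected graph, up to a polynomial factor,
for every common survival probability $p\ge1/n$ and $n\ge2k+2$
(Corollary~\ref{cor:k}). We also classify the site version of the problem
solved in \citep{Karger}: approximating $U$ is equivalent to \BIS\
(Theorem~\ref{thm:bis}). When the unreliable vertices have a common survival
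probability and induce a subgraph of bounded degree, the problem passes from
approximable to \BIS-hard at the uniqueness threshold of the hard-core model
(Theorem~\ref{thm:threshold}).

The exponent of our polynomial is very large, and we have not optimized it.
Theorem~\ref{thm:main} is therefore informative only when disconnection is
rare, and the resulting algorithms are not practical. The complexity results
need only that the loss is polynomial. A loss of a constant factor in
$\log(1/U)$ would not suffice for them.

\subsection{Related work}

Connectivity of expanders under site percolation is studied in
\citep{GHW,BK,BRT}. For general graphs the closest result is due to
Censor-Hillel, Ghaffari, Giakkoupis, Haeupler, and Kuhn \citep{CGGHK}. If $G$
is $k$-connected, $p_z=p$, and $p^2k$ exceeds a large multiple of $\log n$,
then the surviving subgraph is $\Omega(p^2k)$-connected except with probability
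$e^{-\Omega(p^2k)}$. The two-clique example comes from that line of work.
Christoph, Hunter, and Sudakov \citep{CHS} recently gave a simpler proof and
extended the result to toughness and expansion. These theorems say more than
ours about how well connected the surviving subgraph is. As estimates of $U$,
however, they lose at least a constant factor in the exponent even for the
worst $k$-connected graph, and they do not determine $U$ for a given graph.
Belgi and Nutov \citep{BN} found the sharp constant for vertex connectivity
under \emph{edge} sampling. They too let one bipartition stand for many
separators, and they use Menger's theorem as we do in Corollary~\ref{cor:k}.

The Lomonosov--Polesskii bound was extended to hypergraphs by Cen, Li, and
Panigrahi \citep{CLP}, and Zheng \citep{Zheng} turned it into a polynomial-time
approximation scheme. Through the incidence graph, edge and hyperedge failures
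are the special case of our model in which no two unreliable vertices are
adjacent. In that case the logarithm of the failure probability of a cut is
linear in the rates $-\log(1-p_z)$, and the random contraction arguments rest
on this linearity. In general it is the free energy of a hard-core model on an
arbitrary bipartite graph.

Computing $U$ exactly is \#P-hard \citep{SSS}. Feng, Fu, and Guo \citep{FFG}
proved that approximating two-terminal unreliability under edge failures is
\BIS-hard. The hardness halves of our theorems are elementary reductions in the
same spirit. The new content is the reduction \emph{to} \BIS\ and the
approximation scheme.

Our proof borrows three ideas. Contracting whatever is rarely separated is
Karger's idea \citep{Karger}. Measuring progress by the number of components
plus undominated vertices comes from Guha and Khuller \citep{GK}. The
correlation inequality we need is that of van den Berg and Kahn \citep{vdBK}.
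The algorithms use the method of Sinclair and Jerrum \citep{SJ} for improving a
polynomial-factor estimate.

\subsection{Future directions}

A cycle with $p_z\to1$ shows that the exponent in Theorem~\ref{thm:main} is at
least $2$. We do not know whether a factor $O(n^2)$ always suffices. It would
also be natural to let edges between unreliable vertices fail, which our model
does not cover. Finally, we treat only the event that the algebraic
connectivity is zero, and it would be interesting to describe its whole lower
tail with the same precision.

\section{Problem Setup}

Graphs are finite and simple, and a \emph{network} is a graph together with
survival probabilities $p_z\in[0,1]$. Let $S$ be the random set of surviving
vertices. A set $A\subset V$ \emph{fails} if $S$ meets both $A$ and
$V\setminus A$, and no edge of $G[S]$ joins the two. Put
\begin{align*}
U&=\P(\text{some set fails}), & M&=\max_{A}\P(A\text{ fails}).
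\end{align*}
Thus $U$ is the probability that $G[S]$ has at least two components.

Failure of $A$ is not a monotone event, so we also use a rooted version. A
\emph{rooted cut} is a triple $c=(A,a,b)$ with $a\in A$ and
$b\in V\setminus A$. Let $\mathcal E_c$ be the decreasing event that no edge of
$G[S\cup\{a,b\}]$ joins $A$ to $V\setminus A$, and put
\begin{align*}
g(c)&=\P(\mathcal E_c), & \mu&=\max_c g(c).
\end{align*}
The probability that $a$ and $b$ survive and $A$ fails is $p_ap_b\,g(A,a,b)$.
Hence
\begin{align}
\max_{A,a,b}p_ap_b\,g(A,a,b)\le M\le n^2\max_{A,a,b}p_ap_b\,g(A,a,b).
\label{eq:rooted}
\end{align}

A vertex is \emph{perfect} if $p_z=1$, and \emph{imperfect} otherwise. An
imperfect vertex has \emph{rate} $w_z=-\log(1-p_z)\in[0,\infty)$. We write
$w(D)$ for the total rate of a set $D$ of imperfect vertices, and sums over $z$
run over the imperfect vertices. A vertex is \emph{adjacent to a set} if it has
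a neighbor in that set. For a decreasing event $\mathcal E$ of positive
probability, define
\begin{align*}
x_z(\mathcal E)=\P\bigl(S\cup\{z\}\notin\mathcal E\mid S\in\mathcal E\bigr).
\end{align*}
Let $P_1$ and $P_0$ be the probabilities of $\mathcal E$ with $z$ present and
absent. Then $\P(\mathcal E)=P_1+e^{-w_z}(P_0-P_1)$ and
$x_z(\mathcal E)=1-P_1/\P(\mathcal E)$, so
\begin{align}
\frac{\partial}{\partial w_z}\log\P(\mathcal E)=-x_z(\mathcal E).
\label{eq:russo}
\end{align}

When two distinct perfect vertices $s,t$ are specified, $C_s$ and $C_t$ denote
their components in $G[S]$, and $u=\P(s\sep t)$ is the probability that these
differ. If $u>0$, we write $\nu$ for the law of $S$ conditioned on $s\sep t$.
Finally, let
\begin{align*}
\psi(x)=x+\tfrac12(1-x)\log(1-x),\qquad 0\le x\le1,
\end{align*}
with $0\log0=0$. This function is convex, and $\psi'\ge1/2$ on $[0,1)$. In
particular $\psi(x)\ge x/2$.

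\section{Main Result}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that every network on $n\ge2$ vertices
satisfies
\begin{align*}
M\le U\le n^{C}M.
\end{align*}
One may take $C=2007$.
\end{thm}

The proof is in Section~\ref{sec:proof}. We first apply the theorem to highly
connected graphs.

\begin{cor}\label{cor:k}
If $G$ is $k$-connected and $p_z\ge p$ for every $z$, then
\begin{align*}
U\le n^{C+2}(1-p^2)^k.
\end{align*}
For every $n\ge2k+2$ there is a $k$-connected graph on $n$ vertices for which
$U\ge p^2(1-p^2)^k$ when all $p_z$ equal $p$.
\end{cor}

\begin{IEEEproof}
Fix a rooted cut $(A,a,b)$. If $a$ and $b$ are adjacent, then $g(A,a,b)=0$.
Otherwise Menger's theorem gives $k$ internally disjoint paths from $a$ to $b$.
On each path choose an edge leaving $A$. These edges are present in
$G[S\cup\{a,b\}]$ independently, each with probability at least $p^2$. Thus
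$g(A,a,b)\le(1-p^2)^k$, and the bound follows from \eqref{eq:rooted} and
Theorem~\ref{thm:main}.

For the example, join two cliques, each of order at least $k+1$, by a matching
of $k$ edges. The graph is disconnected if a prescribed unmatched vertex of
each clique survives and no matching edge does.
\end{IEEEproof}

For instance, let $G$ be $d$-regular and not complete, with all non-trivial
adjacency eigenvalues at most $\lambda<d$. By Fiedler's inequality
\citep{Fiedler} its connectivity is at least $d-\lambda$. Since
$1-p^2\le2(1-p)$, we get $U\le\varepsilon$ whenever
\begin{align*}
p\ge1-\tfrac12\bigl(n^{C+2}/\varepsilon\bigr)^{-1/(d-\lambda)}.
\end{align*}
This has the form of the corollary in \citep{BRT}, with $(1-\lambda/d)^{-1}$ in
the exponent in place of $(1-\lambda/d)^{-4}$.

We turn to computation. The input is a network with rational probabilities
written in binary.

\begin{defn}[see \citep{DGGJ}]
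A \emph{fully polynomial randomized approximation scheme} (FPRAS) returns the
desired quantity within a factor $1\pm\varepsilon$, with probability at least
$3/4$, in time polynomial in the input length and $1/\varepsilon$. The problem
\BIS\ asks for the number of independent sets of a bipartite graph. A problem
is \emph{\BIS-hard} if \BIS\ has an approximation-preserving reduction to it,
and \emph{\BIS-equivalent} if there are such reductions in both directions.
\end{defn}

\begin{thm}\label{thm:bis}
Approximating $U$ is \BIS-equivalent. This holds for arbitrary rational
survival probabilities, and also when all of them equal $1/2$.
\end{thm}

\begin{IEEEproof}
Let $H$ be a bipartite graph on $n$ vertices with sides $X$ and $Y$. Turn each
side into a clique and set all $p_z=1/2$. The surviving graph is disconnected
exactly when $S$ is independent in $H$ and meets both sides. So $H$ has
$2^nU+2^{|X|}+2^{|Y|}-1$ independent sets, which proves hardness.

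For the converse, by Lemma~\ref{lem:SJ} it suffices to estimate $U$ within a
polynomial factor using a \BIS\ oracle. By Theorem~\ref{thm:main} and
\eqref{eq:rooted}, it then suffices to estimate $\max_Ag(A,a,b)$ within a
constant factor for each pair $a,b$. Fix the pair, make both vertices perfect,
and put
\begin{align*}
T=\sum_{A:\ a\in A,\ b\notin A}g(A,a,b)^n .
\end{align*}
There are at most $2^n$ terms, so $T^{1/n}$ is within a factor $2$ of the
maximum.

Expand $T$ as a sum over $A$ and $n$ independent outcomes $S_1,\dots,S_n$.
Encode a term by the Boolean variables
\begin{align*}
\chi_z&=\one[z\in A], & \chi^-_{z,i}&=\one[z\in S_i\cap A], &
\chi^+_{z,i}&=\one[z\notin S_i\setminus A].
\end{align*}
The contributing terms are described by the following constraints:
\begin{itemize}
\item $\chi_a=1$ and $\chi_b=0$;
\item $\chi^-_{z,i}\le\chi_z\le\chi^+_{z,i}$, with equality if $z$ is perfect;
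\item $\chi^-_{z,i}\le\chi^+_{z',i}$ whenever $z$ and $z'$ are adjacent.
\end{itemize}
For imperfect $z$, give weight $p_z$ to each of the values $\chi^-_{z,i}=1$ and
$\chi^+_{z,i}=0$, and weight $1-p_z$ to each of the opposite values. The
weighted number of solutions is then $T\prod_z(1-p_z)^n$, where the product is
over imperfect vertices.

It remains to remove the weights. Eliminate forced variables, including those
with a zero weight, by propagation, and clear denominators. For each integer
$K\ge1$ we can build a poset with $O(\log K)$ elements and exactly $K$
down-sets. Indeed, the empty poset has one down-set, adding an incomparable
element doubles the count, and adding a greatest element increases it by one.
Introduce variables describing a down-set of this poset. Requiring all of them
to be at most a given variable multiplies the weight of its value $1$ by $K$.
Requiring them to be at least that variable does the same for the value $0$. We
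are left with an unweighted system of inequalities between Boolean variables.
After merging variables that are forced to be equal, its solutions are the
down-sets of a poset. Counting down-sets is \BIS-equivalent \citep{DGGJ}.
\end{IEEEproof}

Let $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^{\Delta}$ for
$\Delta\ge3$, and $\lambda_c(\Delta)=\infty$ for $\Delta\le2$.

\begin{thm}\label{thm:threshold}
Fix an integer $\Delta\ge0$ and a rational $p\in(0,1)$. Consider the networks
in which every $p_z$ lies in $\{p,1\}$ and the imperfect vertices induce a
subgraph of maximum degree at most $\Delta$. If $p/(1-p)<\lambda_c(\Delta)$,
then $U$ has an FPRAS on these networks. If $p/(1-p)>\lambda_c(\Delta)$, then
approximating $U$ on them is \BIS-hard.
\end{thm}

Edges at perfect vertices are unrestricted. The case $\Delta=0$ is graph and
hypergraph unreliability with a fixed failure probability
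\citep{Karger,Zheng}.

\begin{IEEEproof}
Let $Z_H=\sum_I(p/(1-p))^{|I|}$, summed over the independent sets of a graph
$H$ of maximum degree at most $\Delta$. Below the threshold, $Z_H$ has a
deterministic fully polynomial approximation scheme \citep{Weitz}; for
$\Delta\le2$ it can be computed exactly. Above the threshold, approximating it
is \BIS-hard for bipartite $H$ \citep{Cai}.

Given such a bipartite $H$, add two perfect vertices, one joined to each side.
Then $U=(1-p)^{|V(H)|}Z_H$, which proves hardness.

For the algorithm, note that our class of networks has the closure properties
of Lemma~\ref{lem:SJ}. As before, it suffices to estimate $\max_Ag(A,a,b)$
within a constant factor, with $a$ and $b$ perfect. If $A$ separates two
adjacent perfect vertices, then $g=0$. We therefore treat each connected
component of perfect vertices as a single element, and return $0$ if $a$ and
$b$ lie in the same one. For the remaining sets $A$ we have $g=(1-p)^NZ_H$.
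Here $N$ is the number of imperfect vertices, and $H$ consists of the imperfect
vertices with no perfect neighbor across the cut, together with the crossing
edges among them. Hence $f(A)=-\log g(A,a,b)$ lies in $[0,O(n)]$, and it can be
evaluated with additive error $1/(8n)$ in polynomial time.

Take the encoding from the previous proof with a single outcome $S_1$. Its
solutions are closed under coordinatewise minimum and maximum, and its weights
are products over the variables. Summing out $\chi^\pm$ and applying
Theorem~\ref{thm:AD} shows that $f$ is submodular. Its Lov\'asz extension
\citep{Lovasz} is therefore a convex function on a unit cube of dimension at
most $n$, with the same minimum as $f$. At any point, its value is an average
of $f$ along a chain of sets, and the successive differences of $f$ along that
chain form a subgradient. We can compute this subgradient with error $1/(4n)$
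per coordinate, and its norm is $O(n^{3/2})$. After $i$ steps, projected
subgradient descent has thus visited a point whose value is at most
$\min f+1/4+O(n^2/\sqrt i)$. After $O(n^4)$ steps, the least value of $f$
computed is within $1$ of $\min f$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We deduce the theorem from a two-terminal statement. The lemmas used along the
way are proved in Appendix~\ref{apx}.

\begin{prop}\label{prp:st}
In a network with at most $n$ vertices, let $s\ne t$ be perfect. Then
$u\le n^{2001}\mu$.
\end{prop}

Here $\mu$ is the maximum over all rooted cuts, including those that do not
separate $s$ from $t$.

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:main}}]
Clearly $M\le U$. Fix distinct $s,t\in V$. Make them perfect, and delete the
set $Q$ of all other vertices with $p_z<1/(2n)$. Let $u_{st}$ and $\mu_{st}$ be
the values of $u$ and $\mu$ in this network, and let $(A,a,b)$ attain
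$\mu_{st}$.

In the original network, no vertex of $Q$ survives with probability at least
$1/2$. Independently, $s,t,a,b$ all survive with probability at least
$p_sp_t/(2n)^2$. Given these two events, $A$ fails with probability $\mu_{st}$.
Hence $p_sp_t\mu_{st}\le8n^2M$. Deleting $Q$ can only make $s\sep t$ more
likely, so Proposition~\ref{prp:st} gives
\begin{align*}
U\le\sum_{\{s,t\}}p_sp_tu_{st}\le\binom n2\,8n^{2003}M\le n^{2007}M.
\end{align*}
\end{IEEEproof}

To prove Proposition~\ref{prp:st}, we pass to a network that maximizes $u/\mu$
with a penalty on its size. Maximality with respect to the rates gives a lower
bound on $\log(1/\mu)$. Maximality with respect to contractions lets us find a
cut that violates this lower bound, unless the network is small.

\begin{IEEEproof}[\textbf{Proof of Proposition \ref{prp:st}}]
Assume $u>0$, and put $\beta=1000$. The number $n\ge2$ stays fixed while the
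network changes.

\medskip\noindent\emph{Step 1: pieces.}
A \emph{core} is a component of the subgraph induced by the perfect vertices.
An imperfect vertex is \emph{loose} if it has no perfect neighbor. The
\emph{pieces} are the cores containing neither $s$ nor $t$, and the singletons
formed by the loose vertices. Let $m$ be the number of pieces, and put
$\overline m=m+1/n$.

Choose a representative vertex in each piece. To \emph{join} a piece to a
vertex means to add an edge from its representative to that vertex. Joining a
piece to $s$ or $t$ lowers $m$ by one. Adding edges and making vertices perfect
never increases $\mu$.

Every network with $u>0$ satisfies
\begin{align}
u\le2^m\mu.\label{eq:trivial}
\end{align}
If $m=0$, let $A$ consist of the core of $s$ and its neighbors. Every survivor
in $A$ lies in $C_s$, and every other survivor lies in $C_t$. So
$u\le g(A,s,t)$. In general, an outcome with $s\sep t$ keeps this property if
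we join the pieces contained in $C_s$ to $s$ and all the others to $t$. A union
bound over the $2^m$ ways of joining gives \eqref{eq:trivial}.

\medskip\noindent\emph{Step 2: an extremal network.}
Consider all networks with $u>0$ that can be obtained from the given one by
deleting imperfect vertices, adding edges, making vertices perfect, and
lowering rates. There are finitely many choices of the graph and its perfect
vertices, and for each choice the rates range over a compact box. On such a box
$u$ and $\mu$ are continuous. They are also positive, because all imperfect
vertices are absent with positive probability. Hence
\begin{align*}
\Psi=\frac{u}{\mu\,\overline m^{\beta}\,|V|}
\end{align*}
attains a maximum. The given network has $\overline m\le n$ and $|V|\le n$, so
it suffices to show that this maximum is at most $n^\beta$.

From now on we work in a maximizer. If $m\le\beta$, then $\Psi\le n^\beta$ by
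\eqref{eq:trivial}. The same bound is immediate if $\mu=1$. We therefore assume
\begin{align*}
m>\beta\qquad\text{and}\qquad\mu<1,
\end{align*}
and derive a contradiction.

In an outcome with $s\sep t$, call an imperfect vertex \emph{pivotal} if it is
adjacent to both $C_s$ and $C_t$. A pivotal vertex is necessarily absent. Put
\begin{align*}
x_z=\nu(z\text{ is pivotal})=x_z(\{s\sep t\}),\qquad y_z=1-x_z .
\end{align*}
Maximality has three consequences.

First, suppose that adding edges and making vertices perfect produces a network
with $m'$ pieces and disconnection probability $u'$. Since $\mu$ has not
increased,
\begin{align}
\frac{u'}{u}\le\Bigl(\frac{m'+1/n}{\overline m}\Bigr)^{\beta}.
\label{eq:contract}
\end{align}

Second, delete an imperfect vertex $z$. The new values satisfy
$(1-p_z)u'\ge x_zu$, $(1-p_z)\mu'\le\mu$, and $m'\le m$. Thus
$x_z|V|/(|V|-1)\le1$, which gives
\begin{align}
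y_z\ge1/n.\label{eq:y}
\end{align}

Third, replace every rate $w_z$ by $w_z-\varepsilon w_z\psi'(x_z)$. By
\eqref{eq:y} this is allowed for small $\varepsilon>0$. The right derivative of
$\log\Psi$ at $\varepsilon=0$ cannot be positive. So by \eqref{eq:russo} there
is a rooted cut $c$ with $g(c)=\mu$ and
\begin{align*}
\sum_zw_z\psi'(x_z)\bigl(x_z(\mathcal E_c)-x_z\bigr)\ge0.
\end{align*}
Lemma~\ref{lem:entropy} and the convexity of $\psi$ now yield
\begin{align}
\log\frac1\mu\ge\sum_zw_z\psi\bigl(x_z(\mathcal E_c)\bigr)
\ge\sum_zw_z\psi(x_z).\label{eq:lower}
\end{align}

\medskip\noindent\emph{Step 3: a random cut.}
If a piece $v$ is a core, let $P_v$ be the set of imperfect vertices adjacent
to $v$ and to no other core. If $v$ is loose, let $P_v=\emptyset$. Choose
independently a uniform piece $v$, a uniform threshold $\tau\in[0,4/m]$, and an
unconditioned copy $S'$ of $S$. Put
\begin{align*}
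A&=v\cup\{j\in P_v:x_j\le\tau\},\\
D&=\{z\in V\setminus A: z\text{ is adjacent to }v\cup(S'\cap A)\}.
\end{align*}
By the definitions of the pieces and of $P_v$, every vertex of $D$ is
imperfect. For $a\in v$ we have $g(A,a,s)=\E_{S'}e^{-w(D)}$. With
$\kappa_z=\P(z\in D)$, Jensen's inequality gives
\begin{align}
0<\log\frac1\mu\le\E\,w(D)=\sum_zw_z\kappa_z.\label{eq:upper}
\end{align}
We will show that every imperfect vertex $z$ satisfies
\begin{align}
\kappa_z<\psi(x_z)\quad\text{or}\quad\kappa_z=0.\label{eq:claim}
\end{align}
Some term of the sum in \eqref{eq:upper} is positive, so \eqref{eq:upper} and
\eqref{eq:claim} together contradict \eqref{eq:lower}.

\medskip\noindent\emph{Step 4: the neighborhood of one vertex.}
Fix $z$, abbreviate $x=x_z$, $y=y_z$, $\kappa=\kappa_z$, and suppose that
$\kappa\ge\psi(x)$. We must prove that $\kappa=0$.

Call a piece \emph{near} if it equals $\{z\}$ or contains a neighbor of $z$,
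and \emph{far} otherwise. Let $m_0$ be the number of near pieces. For each far
piece $v$, list the neighbors $j\in P_v$ of $z$ with $x_j\le4/m$ in
nondecreasing order of $x_j$. These lists are disjoint. Let $\pi_j\le p_j\le
w_j$ be the probability that $j$ is the first member of its list to lie in
$S'$. Define
\begin{align*}
r_v&=\sum_{j\text{ in the list of }v}\pi_j\le1, &
r&=\sum_{v\text{ far}}r_v, &
\delta&=\sum_j\pi_jx_j\le\frac{4r}m .
\end{align*}
When the chosen piece is far, $z\in D$ exactly when its list meets $S'$ and the
first such member $j$ has $x_j\le\tau$. Since $\P(x_j\le\tau)=1-mx_j/4$,
\begin{align}
\kappa=\frac rm-\frac\delta4+\frac1m\sum_{v\text{ near}}\P(z\in D\mid v).
\label{eq:kappa}
\end{align}
In particular,
\begin{align}
1-\kappa\ge\frac{m-m_0-r}{m}+\frac\delta4,\label{eq:saving}
\end{align}
and both terms on the right are nonnegative.

Let $\ell$ be the decrease in $m$ caused by making $z$ perfect. By
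\eqref{eq:y}, $z$ is adjacent to at most one of the cores of $s$ and $t$. We
have $\ell=m_0$ if it is adjacent to one of them, and $\ell=m_0-1\ge0$
otherwise. If $\ell\ge1$, the sum in \eqref{eq:kappa} is at most
$m_0\le2\ell$. If $\ell=0$, there is at most one near piece $v$. Either
$v=\{z\}$, which contributes nothing, or $z\in P_v$, which contributes
$\P(\tau<x)\le mx/4$. In all cases,
\begin{align}
\kappa\le2\sigma+\frac x4,\qquad\text{where }\sigma=\frac{\ell+r}{m}.
\label{eq:cost}
\end{align}

Next we define some random variables under $\nu$. Let $I_t$ indicate that $z$
is adjacent to $C_t$. Let $\Lambda_t$ be the total rate of the imperfect
neighbors of $z$ that are adjacent to $C_t$ and not to $C_s$. Let $\alpha_t$ be
the sum of $r_v$ over the far pieces $v\subseteq C_t$. Define $I_s$,
$\Lambda_s$, and $\alpha_s$ symmetrically, and put
$B=\sum_j\pi_j\one[j\text{ is pivotal}]$. If $v\subseteq C_t$, every vertex in
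its list is either pivotal or counted in $\Lambda_t$. Therefore
\begin{align}
\alpha_t\le\Lambda_t+B,\qquad\alpha_s\le\Lambda_s+B,\qquad
\E_\nu B=\delta,\qquad\E_\nu[I_sI_t]=x.\label{eq:alpha}
\end{align}

\medskip\noindent\emph{Step 5: the bound $x<1/16$.}
By symmetry we may assume that $\eta=\nu(I_t=0)$ is at least $y/2$. For a set
$R$ of pieces, let $N_R$ be the number of its members contained in $C_t$. Apply
Lemma~\ref{lem:join} to the representatives of $R$, and then use
\eqref{eq:contract} and Jensen's inequality. This gives
\begin{align*}
\Bigl(\frac{m-|R|+1/n}{\overline m}\Bigr)^{\beta/3}
\ge\E_\nu2^{-N_R}\ge\eta\,2^{-\E_\nu[N_R\mid I_t=0]}.
\end{align*}
Now let $R$ contain all near pieces, and each far piece $v$ independently with
probability $r_v$. On the event $I_t=0$ no near piece is contained in $C_t$, so
the average of $N_R$ over $R$ is $\alpha_t$. Take logarithms, average over $R$,
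and use the concavity of the logarithm. We obtain
\begin{align}
\frac\beta3\log\frac{\overline m}{m-m_0-r+1/n}
&\le\log\frac1\eta+\frac1\eta\,\E_\nu[(1-I_t)\alpha_t]\nonumber\\
&\le2\log\frac1\eta+\frac\delta\eta\nonumber\\
&\le2\log\frac2y+\frac{8(1-\kappa)}y.\label{eq:large}
\end{align}
The second line uses \eqref{eq:alpha} and Lemma~\ref{lem:explore}, and the
third uses \eqref{eq:saving}.

Put $L=\log(1/y)$. The assumption $\kappa\ge\psi(x)$ says that
$1-\kappa\le y(1+L/2)$. So the right side of \eqref{eq:large} is at most
$6L+8+2\log2$. On the other hand, \eqref{eq:saving}, \eqref{eq:y}, and
$m>\beta$ give
\begin{align*}
\frac{m-m_0-r+1/n}{\overline m}\le1-\kappa+\frac y\beta
\le y\Bigl(1+\frac L2+\frac1\beta\Bigr)\le e^{-L/2+1/\beta}.
\end{align*}
So the left side of \eqref{eq:large} is at least $\beta L/6-1/3$. Thus
$(\beta/6-6)L<10$, and $x\le L<1/16$.

\medskip\noindent\emph{Step 6: the bound $\sigma\le x/50$.}
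We may assume $\sigma>0$. Put $\sigma'=\min\{\sigma,2/\beta\}$ and
$\gamma=\sigma'/\sigma$. This time let $R$ contain only far pieces, each $v$
independently with probability $\gamma r_v$. Make $z$ perfect and join every
member of $R$ to it. The new network has $m-\ell-|R|$ pieces. Let $u_R$ be its
value of $u$.

Since $m>\beta$, we have $1-e^{-\beta/\overline m}\ge\beta/(2m)$. Also
$\ell+\gamma r\ge m\sigma'$. By \eqref{eq:contract},
\begin{align}
\E_R\frac{u_R}u\le\E_Re^{-\beta(\ell+|R|)/\overline m}
\le e^{-\beta(\ell+\gamma r)/(2m)}\le e^{-\beta\sigma'/2}
\le1-\frac{\beta\sigma'}4.\label{eq:drop}
\end{align}

Take an outcome with $s\sep t$ in the old network. A path from $s$ to $t$ in
the new network must pass through $z$, so it requires $z$ to be adjacent, in
the new graph, to both of the old components $C_s$ and $C_t$. These two
adjacencies are independent over the choice of $R$, because they involve
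disjoint sets of pieces. Their probabilities are at most
\begin{align*}
H_s&=\min\{1,I_s+\gamma\alpha_s\}, & H_t&=\min\{1,I_t+\gamma\alpha_t\}.
\end{align*}
Hence \eqref{eq:drop} implies $\beta\sigma'/4\le\E_\nu[H_sH_t]$.

By \eqref{eq:alpha} we have $H_t\le I_t+(1-I_t)\Lambda_t+\gamma B$, and
likewise for $H_s$. The variable $H_s\in[0,1]$ is determined by $C_s$, and
$I_t$ is determined by $C_t$. Applying Lemma~\ref{lem:explore} conditionally on
$C_s$, and then conditionally on $C_t$, gives
\begin{align*}
\E_\nu[H_sH_t]\le2\E_\nu[H_sI_t]+\gamma\delta
\le4\E_\nu[I_sI_t]+3\gamma\delta\le4x+12\sigma'.
\end{align*}
Thus $238\sigma'\le4x$. By Step 5, $\sigma'\le x/50<1/800<2/\beta$, and
therefore $\sigma=\sigma'\le x/50$.

\medskip
Finally, \eqref{eq:cost} gives $x/2\le\psi(x)\le\kappa\le x/25+x/4$. This
forces $x=0$ and $\kappa=0$. We have proved \eqref{eq:claim}, and with it the
proposition.
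\end{IEEEproof}

\appendices

\section{Auxiliary tools and technical lemmas}\label{apx}

We use the four functions theorem. It contains Harris's inequality, which says
that decreasing events are positively correlated under a product measure.

\begin{thm}[Ahlswede--Daykin \citep{AD}]\label{thm:AD}
Let $f_1,\dots,f_4$ be nonnegative functions on $\{0,1\}^N$ such that
$f_1(\xi)f_2(\xi')\le f_3(\xi\vee\xi')f_4(\xi\wedge\xi')$ for all $\xi,\xi'$.
Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.
\end{thm}

The next lemma is the site form of an inequality of van den Berg and Kahn
\citep{vdBK}. We include their argument, adapted to this setting.

\begin{lem}\label{lem:BK}
Let $t$ be a perfect vertex, and put $h(Y)=\P(C_t\cap Y=\emptyset)$. For all
$Y,Y'\subseteq V$,
\begin{align*}
h(Y)h(Y')\le h(Y\cup Y')h(Y\cap Y').
\end{align*}
\end{lem}

\begin{IEEEproof}
We use induction on $|V|$. The left side vanishes if $t\in Y\cup Y'$, and for
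disjoint $Y,Y'$ the claim is Harris's inequality. Otherwise take
$v\in Y\cap Y'$, and let $h'$ be the corresponding function for $G-v$. Let
$N_0=\emptyset$, and let $N_1$ be the set of neighbors of $v$. For every $W$
containing $v$,
\begin{align*}
h(W)=(1-p_v)\,h'(W_0)+p_v\,h'(W_1),\qquad W_i=(W\setminus\{v\})\cup N_i .
\end{align*}
We have $Y_i\cup Y'_j=(Y\cup Y')_{i\vee j}$ and
$Y_i\cap Y'_j\supseteq(Y\cap Y')_{i\wedge j}$. Since $h'$ is decreasing, the
induction hypothesis gives
\begin{align*}
h'(Y_i)h'(Y'_j)\le h'\bigl((Y\cup Y')_{i\vee j}\bigr)\,
h'\bigl((Y\cap Y')_{i\wedge j}\bigr).
\end{align*}
Multiply by the probabilities of the states $i$ and $j$, and apply
Theorem~\ref{thm:AD} with $N=1$.
\end{IEEEproof}

In the next two lemmas, $s\ne t$ are perfect vertices of an arbitrary network
with $u>0$. The first lemma shows that if $C_t$ often contains only a few
vertices of a set, then one fixed assignment of that set to the two terminals
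is often correct.

\begin{lem}\label{lem:join}
For every $R\subseteq V\setminus\{s,t\}$, one can join each vertex of $R$ to
$s$ or to $t$ so that the new network satisfies
\begin{align*}
u'\ge u\,\bigl(\E_\nu2^{-|R\cap C_t|}\bigr)^3.
\end{align*}
\end{lem}

\begin{IEEEproof}
For $X\subseteq R$, join every vertex of $X$ to $t$, and in that network put
\begin{align*}
J(X)=\E\bigl[\one[s\sep t]\,2^{-|(R\setminus X)\cap C_t|}\bigr].
\end{align*}
Choose $X$ to maximize $J(X)$, call the maximum $J$, and work in the
corresponding network. Then $J\ge J(\emptyset)=u\,\E_\nu2^{-|R\cap C_t|}$. Let
$\widetilde\nu$ be the probability measure whose density is the integrand
divided by $J$. For $v\in R\setminus X$, put
$\theta_v=\widetilde\nu(v\in C_t)$.

In an outcome with $v\in C_t$, adding $v$ to $X$ changes no component and
doubles the integrand. So $J(X\cup\{v\})\ge2\theta_vJ$, and $\theta_v\le1/2$.
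Moreover, Jensen's inequality gives
\begin{align*}
2^{\sum_v\theta_v}\le\E_{\widetilde\nu}2^{|(R\setminus X)\cap C_t|}\le u/J.
\end{align*}

As a temporary device, attach to each $v\in R\setminus X$ a new leaf with
survival probability $1/2$. Let $Y$ consist of $s$ and these leaves. In the
notation of Lemma~\ref{lem:BK}, $h(Y)=J$ and $h(Y\cup\{v\})=(1-\theta_v)J$.
Apply that lemma repeatedly, and use $1-\theta\ge4^{-\theta}$ for
$0\le\theta\le1/2$. We get
\begin{align*}
h\bigl(Y\cup(R\setminus X)\bigr)\ge J\prod_v(1-\theta_v)
\ge J\,4^{-\sum_v\theta_v}\ge J^3/u^2.
\end{align*}
If $C_t$ avoids $s$ and $R\setminus X$, then joining $R\setminus X$ to $s$
leaves $C_t$ unchanged. Hence this joining has $u'\ge J^3/u^2$.
\end{IEEEproof}

\begin{lem}\label{lem:explore}
Fix an imperfect vertex $z$. Let $I_t$ indicate that $z$ is adjacent to $C_t$,
and let $\Lambda_t$ be the total rate of the imperfect neighbors of $z$ that
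are adjacent to $C_t$ and not to $C_s$. With $\eta=\nu(I_t=0)$,
\begin{align*}
\E_\nu[(1-I_t)\Lambda_t]&\le\eta\log\frac1\eta, &
\E_\nu[(1-I_t)\Lambda_t\mid C_s]&\le\E_\nu[I_t\mid C_s].
\end{align*}
The same holds with $s$ and $t$ exchanged.
\end{lem}

\begin{IEEEproof}
Condition on $C_s$, and let $G'$ be the graph obtained by removing $C_s$ and
its neighbors. The vertices of $G'$ survive independently with their original
probabilities, and $C_t$ is the surviving component of $t$ in $G'$. Let $Q$ be
the set of imperfect neighbors of $z$ in $G'$. Condition further on the
surviving component $K$ of $t$ in $G'-Q$. This reveals nothing about the states
in $Q$.

If $K$ contains a neighbor of $z$, then $I_t=1$, and we put $\zeta=0$.
Otherwise let $Q'$ be the set of vertices of $Q$ adjacent to $K$, and put
$\zeta=e^{-w(Q')}$. If a vertex of $Q'$ survives, then $I_t=1$. If none does,
then $C_t=K$, $I_t=0$, and $\Lambda_t=w(Q')$. In both cases, with
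$\varphi(\zeta)=\zeta\log(1/\zeta)$,
\begin{align*}
\nu(I_t=0\mid C_s,K)&=\zeta, &
\E_\nu[(1-I_t)\Lambda_t\mid C_s,K]&=\varphi(\zeta).
\end{align*}
The first claim follows from the concavity of $\varphi$, and the second from
$\varphi(\zeta)\le1-\zeta$.
\end{IEEEproof}

The following estimate takes the place of linearity in the rates.

\begin{lem}\label{lem:entropy}
Every rooted cut $c=(A,a,b)$ with $g(c)>0$ satisfies
\begin{align*}
\log\frac1{g(c)}\ge\sum_zw_z\,\psi\bigl(x_z(\mathcal E_c)\bigr).
\end{align*}
\end{lem}

\begin{IEEEproof}
In this proof write $\mathcal E=\mathcal E_c$, $x_z=x_z(\mathcal E)$, and
$y_z=1-x_z$. The roots contribute nothing to the sum, so we may take them to be
perfect. Let $N_z$ be independent Poisson variables with means $w_z$, and let
$z$ survive when $N_z\ge1$. Then $\E[N_z\mid\mathcal E]=w_zy_z$ and
$\E y_z^{N_z}=e^{-w_zx_z}$, with $0^0=1$.

Let $W$ be the total rate of the imperfect vertices outside $A$ that are
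adjacent to $S\cap A$. Given the variables on $A$, the event $\mathcal E$ has
probability at most $e^{-W}$. Therefore
\begin{align*}
\E\Bigl[\one_{\mathcal E}\,e^{W}\prod_{z\in A}y_z^{N_z}e^{w_zx_z}\Bigr]\le1,
\end{align*}
where the product is over imperfect vertices. Also
$\E[W\mid\mathcal E]=\sum_{z\notin A}w_zx_z$. Jensen's inequality, applied
conditionally on $\mathcal E$, gives
\begin{align*}
\log\frac1{g(c)}\ge\sum_zw_zx_z+\sum_{z\in A}w_zy_z\log y_z.
\end{align*}
A vertex with $y_z=0$ causes no difficulty, since then $N_z=0$ on $\mathcal E$.
Average this inequality with the one obtained by exchanging $A$ and
$V\setminus A$.
\end{IEEEproof}

The last lemma is a weighted form of a theorem of Sinclair and Jerrum
\citep{SJ}, and the proof is theirs.

\begin{lem}\label{lem:SJ}
Consider a class of networks that is closed under deleting an imperfect vertex
and under making a vertex perfect. Suppose that a randomized polynomial-time
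algorithm, possibly using an oracle, estimates $U$ on this class within a
factor $\Gamma=n^{O(1)}$ with probability at least $3/4$. Then $U$ has an FPRAS
on the class, using the same oracle.
\end{lem}

\begin{IEEEproof}
The algorithm detects $U=0$, so assume that $U>0$ and that some vertex is
imperfect. Form the binary tree of partial assignments $\xi$ of states to the
imperfect vertices, taken in a fixed order. Let $Z(\xi)$ be the probability
that $\xi$ occurs and $G[S]$ is disconnected. By the closure assumption we can
compute estimates $\widehat Z(\xi)$ within a factor $\Gamma$, and exact values
at the leaves. We compute them on demand and store them. Taking medians makes
the probability that any node has a wrong estimate exponentially small. Discard
the nodes with $\widehat Z(\xi)=0$.

Give weight $\widehat Z(\xi)$ to the edge from $\xi$ to its parent, and run the
lazy random walk from the root. The weighted degrees in the subtree of $\xi$
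sum to at most $2n\Gamma Z(\xi)$, while its parent edge has weight at least
$Z(\xi)/\Gamma$. Apply this to the top node of each component of a set that
avoids the root. It follows that the walk has conductance at least
$1/(4n\Gamma^2)$. The root has stationary probability at least
$1/(2n\Gamma^2)$, so the walk mixes in polynomial time by the conductance bound
of \citep{SJ}.

The leaves have total stationary probability at least $1/(2n\Gamma)$,
distributed in proportion to $Z$. We can therefore sample $S$ conditioned on
disconnection, with any inverse-polynomial error in total variation. Use
samples to find a state of the first imperfect vertex with conditional
probability at least $1/3$, and to estimate that probability with relative
error $O(\varepsilon/n)$. Fix this state and repeat until a leaf $\xi$ is
reached. Dividing $Z(\xi)$ by the product of the estimated probabilities gives
the required approximation to $U$.
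\end{IEEEproof}

\end{document}
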